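# Exact Factor Scores in LiNGAM for Latent Factors: Rigidity, a 2q−1 Threshold, and the Cost of Collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase methods for causal discovery among $q$ latent factors compute factor scores from $p$ measurement variables and then fit a linear non-Gaussian acyclic model (LiNGAM) to the scores. Zeng et al. (2021) justify this by letting $p\to\infty$. We determine what is possible for finite $p$ when the latent graph is connected.

A score may depend on the measurement model and the factor covariance. We call it *exact* if it follows a LiNGAM with the correct graph for every latent LiNGAM with that covariance. We prove that every exact score, even a nonlinear or randomized one, is an invertible affine image of the factors plus Gaussian noise whose covariance is proportional to the factor covariance. With Gaussian measurement errors and almost all loadings, a deterministic locally Lipschitz exact score exists if and only if $p\ge 2q-1$, and it can then be taken linear. With Laplace errors, none exists for any $p$.

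Exactness has a sharp cost. For two factors with Laplace external influences, fixed Gaussian measurement noise and large variance inflation factor $\kappa$, finding the causal direction takes order $\kappa^2$ raw observations but order $\kappa^5$ exact scores.

## 1 Introduction

In psychology, economics and neuroscience, the variables whose causal relations matter are often seen only through noisy measurements. If they were observed and followed a LiNGAM, their causal structure would be identifiable (Shimizu et al., 2006).

Approaches to the latent case fall into two groups. The first works with the measurements directly. It includes noisy independent component analysis (Shimizu et al., 2009), Triad constraints (Cai et al., 2019), the GIN condition (Xie et al., 2020), and methods for causal discovery under measurement error (Zhang et al., 2017; Dai et al., 2022). These give identification with finitely many measurements, through procedures designed for the error model.

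The second group first estimates a score for each factor and then treats the scores as if they were the factors. The MD-LiNA algorithm of Zeng et al. (2021) is of this kind. Its model assumes Gaussian errors and two pure measurement variables per factor. Its consistency theorems, however, let $p\to\infty$ so that the error in the scores disappears.

The bias of factor scores is well known in psychometrics. Skrondal and Laake (2001) remove it from a regression by scoring explanatory and response factors differently, which presupposes the causal roles. Croon (2002) corrects the covariance of the scores, and ten Berge et al. (1999) construct correlation-preserving scores. These remedies restore second moments, whereas LiNGAM needs independent residuals. More recently, Zhang, Chen and Moustaki (2026) note that scores can alter latent conditional independences. To our knowledge, the scores that preserve a LiNGAM of unknown causal order have not been characterized.

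We therefore ask how far the condition $p\to\infty$ can be weakened if the second phase is to receive data that really follow a LiNGAM. For connected latent graphs, our contributions are as follows.

- We show that all exact scores have one Gaussian form, up to an affine map and a scalar noise level (Theorem 1).
- Under Gaussian errors, we find the least $p$ that admits a deterministic locally Lipschitz exact score. It is $2q-1$ for almost all loadings (Theorem 2). Given consistent factor analysis, two pure measurements per factor thus yield a consistent two-phase algorithm with $p$ fixed (Theorem 3).
- For two highly correlated factors with Laplace influences and Gaussian errors, we give matching upper and lower bounds on the sample size, both from exact scores and from raw data (Theorem 4).

Two ingredients are classical. Suitably correlated Gaussian noise can be absorbed into independent sources, which is a known ambiguity of noisy independent component analysis (Davies, 2004). The covariance inequality behind Theorem 2(a) belongs to the comparison of normal experiments (Hansen and Torgersen, 1974). Our main step is to show that preserving the causal graph forces the Gaussian form in the first place.

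## 2 Problem Formalization

We work in one domain. In multi-domain data, the results apply to each domain with its own parameters.

**Definition 1.** A random vector $f\in\mathbb R^q$ is a *LiNGAM vector* if $f=Bf+\varepsilon$, where the support of $B$ is a directed acyclic graph (DAG) and the external influences $\varepsilon_i$ are independent, atomless, non-Gaussian and of finite variance.

The law of $f$ determines $B$ (Shimizu et al., 2006). We observe
$$x=Gf+e\in\mathbb R^p,$$
where $G$ has rank $q\ge2$ and $e$ is independent of $f$. We use the following assumptions.

- **A1.** $f$ is a centered LiNGAM vector with unit variances and covariance $\Sigma$, and its DAG is connected.
- **A2.** $e\sim N(0,\Psi)$ with $\Psi$ positive definite.
- **A3.** $\Psi$ is diagonal, and each factor has two known pure measurement variables, that is, variables loading on that factor alone.

Connectedness means that no permutation makes $\Sigma$ block diagonal, so it is a property of $\Sigma$. Assumption A3 is needed only in Section 4.

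Factor analysis estimates $G$, $\Psi$ and $\Sigma$. We grant the first phase full knowledge of them.

**Definition 2.** A *score* is $s=T(x,U)\in\mathbb R^q$, where $T$ is measurable and $U$ is independent randomness, drawn afresh for each observation. The map $T$ may depend on $G$, $\Sigma$ and the law of $e$. The score is *deterministic* if it does not use $U$. It is *exact* if, for every centered LiNGAM vector $f$ with covariance $\Sigma$, the vector $s$ is a LiNGAM vector with the same DAG as $f$.

Exactness does not require the same coefficients or the same influence distributions. Supplementary Materials A (SM A) explains its operational meaning.

Under A2, define
$$V=(G^T\Psi^{-1}G)^{-1},\qquad y=VG^T\Psi^{-1}x .$$
Thus $y$ is the score of Bartlett (1937), and $y-f\sim N(0,V)$. Let $\lambda$ be the largest eigenvalue of $\Sigma^{-1}V$, and let $\nu$ be its multiplicity.

## 3 Score Identification

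We first characterize exact scores without assuming Gaussian errors. Complete proofs of all results are in SM B.

**Theorem 1.** *Assume A1 and that $e$ has a density. If $s$ is exact, there are an invertible matrix $L$, a vector $m_0$ and a number $c>0$ such that*
$$T(Gv+e,U)\sim N\big(m_0+Lv,\;cL\Sigma L^T\big)\qquad\text{for every }v\in\mathbb R^q. \tag{1}$$
*Conversely, a score satisfying (1) with $L=I$ is exact and has the same matrix $B$ as $f$.*

The idea is that every causal order is compatible with $\Sigma$. An exact score must therefore preserve independence in the coordinates of all orders at once. We call $c$ its *noise level*.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) No score is exact for two different connected correlation matrices.*

*(b) If all measurement variables are pure and the errors are independent Gaussian, the score $(G^TG)^{-1}G^Tx$ used in MD-LiNA is not exact.*

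*(c) If $e$ has a positive density whose logarithm is Lipschitz, no exact score exists for any $p$. This includes independent Laplace, logistic and Student errors.*

So the score must use $\Sigma$, and the Gaussian error assumption cannot simply be dropped. Under that assumption there is a sharp threshold.

**Theorem 2.** *Assume A1 and A2.*

*(a) Every exact score has noise level $c\ge\lambda$.*

*(b) A deterministic locally Lipschitz exact score exists if and only if $p\ge 2q-\nu$. In that case there is a linear one with $L=I$ and $c=\lambda$.*

*(c) Fix $\Sigma$, $\Psi$ and any zero pattern of $G$ that allows rank $q$. For almost all values of the free loadings, $\nu=1$, so the threshold is $p=2q-1$.*

For linear scores, even knowing the entire model need not help.

**Proposition 1.** *Assume A1 and A2. Let the DAG be the chain $f_1\to\cdots\to f_q$, let all measurement variables be pure, and let $\Psi$ be diagonal. If $Wx$ is a LiNGAM vector for some $q\times p$ matrix $W$, which may depend on $B$ and on the influence distributions, then $p\ge2q-1$.*

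## 4 Model Estimation

### 4.1 Exact-Score Algorithm

Assume A1–A3. If $x_a,x_b$ are the pure measurements of $f_i$, put
$$z_i=\frac{G_{bi}x_a-G_{ai}x_b}{\sqrt{G_{bi}^2\Psi_{aa}+G_{ai}^2\Psi_{bb}}}.$$
The factor cancels. The $z_i$ are independent standard normal variables, and they are independent of $(f,y)$ (see SM B.3). The Bartlett score discards them. We use them to reshape its error:
$$s=y+(\lambda\Sigma-V)^{1/2}z. \tag{2}$$
Then $s-f\sim N(0,\lambda\Sigma)$ independently of $f$, so $s$ is exact.

**Algorithm 1.**

*Phase I: Measurement model*

1. Estimate $G,\Psi,\Sigma$ and compute (2) with these estimates.

*Phase II: Structure model*

2. For each remaining variable, regress the other remaining variables on it. Select the variable least dependent on its vector of residuals.
3. Remove it, replace the others by their residuals, and repeat step 2.
4. Regress each score on its predecessors in the resulting order to obtain $\hat B$.

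Phase II is the DirectLiNGAM scheme (Shimizu et al., 2011), with no correction for measurement error. We measure dependence by the empirical version of
$$\mathcal D(a,w)=\int\big|Ee^{i(ta+t'\cdot w)}-Ee^{ita}\,Ee^{it'\cdot w}\big|^2\,d\gamma(t,t'),$$
where $\gamma$ is the standard normal law. It vanishes exactly under independence.

### 4.2 Consistency

**Theorem 3.** *Assume A1–A3, with $p$ fixed and $n$ independent observations. If the Phase I estimates converge almost surely to $G,\Psi,\Sigma$, then $\hat B\to B$ almost surely.*

*Moreover, for the score (2), $B$ is a strict local minimizer, among matrices $B'$ with acyclic support, of the unpenalized population Laplace objective $\sum_iE|s_i-(B's)_i|$.*

The second statement concerns the likelihood term that MD-LiNA optimizes in one domain. It holds whatever the true influence distributions are.

### 4.3 Sample Complexity

Zeng et al. give particular attention to highly correlated factors, measured by the variance inflation factor (VIF). In that regime $\lambda$ is large, and Theorem 2(a) forces much Gaussian noise into every influence.

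Take two factors with correlation $\rho>0$ and VIF $\kappa=1/(1-\rho^2)\ge4$. Let the influences be Laplace. Each factor has $k\ge2$ pure measurements with loading one and independent $N(0,\sigma^2)$ errors. Suppose $\tau=\sigma^2/k\in(0,1]$.

The task is to decide between $f_1\to f_2$ and $f_2\to f_1$ with both error probabilities at most $1/4$. Everything except the direction is known. Let $n_{\rm raw}$ be the least sample size when the test sees $x$. Let $n_{\rm score}$ be the least sample size over all exact scores and all tests that see only those scores.

**Theorem 4.** *Up to absolute constant factors,*
$$n_{\rm raw}\asymp\kappa(1+\tau\kappa),\qquad n_{\rm score}\asymp\kappa(1+\tau\kappa)^4 .$$

For fixed $\tau$, the rates are $\kappa^2$ and $\kappa^5$. Exact scores lose only a constant factor precisely when $k\gtrsim\sigma^2\kappa$. The lower bound concerns exact scores only. A second phase that models the error in the Bartlett score can attain $n_{\rm raw}$.

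## 5 Conclusions

For connected graphs and Gaussian errors, the limit $p\to\infty$ in two-phase LiNGAM estimation can be removed by changing the score. For almost all loadings, the $2q$ measurements already assumed by MD-LiNA are one more than a deterministic locally Lipschitz exact score needs. The distribution of an exact score is essentially forced, so its cost in Theorem 4 cannot be avoided by a better construction. We have not treated approximately exact scores or the alignment of factors across domains.

## Supplementary Materials

### A: Discussions of Assumptions

**Exactness.** A score is exact if and only if every graph estimator that is consistent on all LiNGAM laws remains consistent when applied to it. Exactness is clearly sufficient. If the score is a LiNGAM vector with the wrong DAG, every such estimator fails. If its law $Q$ is not a LiNGAM law, modify a consistent estimator to return a wrong graph whenever the empirical distribution function is uniformly within $n^{-1/3}$ of that of $Q$. The modified estimator is still consistent on every LiNGAM law, and it fails on $Q$.

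**Regularity.** Some restriction is needed in Theorem 2(b). A randomized score can add $N(0,\lambda\Sigma-V)$ noise to $y$ for any $p\ge q$. If $p>q$, a Borel map can imitate this by splitting the digits of one noise coordinate. Theorems 1, 2(a) and 4 cover these scores too.

**Non-Gaussian errors.** Lou, Bresler and Pananjady (2024) construct approximate reductions from Laplace to Gaussian location models. Corollary 1(c) rules out only exact scores.

### B: Proofs

We use three classical facts, in which constants count as Gaussian. For the first two, see Kagan, Linnik and Rao (1973).

- **Darmois–Skitovich.** If the $\xi_j$ are independent and $\sum a_j\xi_j$ is independent of $\sum b_j\xi_j$, then $\xi_j$ is Gaussian whenever $a_jb_j\ne0$.
- **Cramér.** If a sum of two independent variables is Gaussian, both are Gaussian.
- **Completeness.** A bounded measurable function whose convolution with a nondegenerate Gaussian density vanishes identically is zero almost everywhere.

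#### B.1 Proof of Theorem 1

For the converse statement, write $s=m_0+f+\xi$ with $\xi\sim N(0,c\Sigma)$ independent of $f$. The vector $(I-B)\xi$ is Gaussian with diagonal covariance $c\operatorname{Cov}(\varepsilon)$. Hence
$$(I-B)s=(I-B)m_0+\varepsilon+(I-B)\xi$$
has independent atomless entries. They are non-Gaussian by Cramér's theorem.

Now let $s$ be exact, and let $K_v$ be the law of $T(Gv+e,U)$. Translation is continuous in $L^1$, so $v\mapsto K_v$ is continuous in total variation.

For an order $\pi$, let $B_\pi$ hold the coefficients from regressing each factor on its predecessors under $\Sigma$. Let $\Omega_\pi$ be the diagonal residual covariance, and put $A_\pi=(I-B_\pi)^{-1}\Omega_\pi^{1/2}$. Then $A_\pi A_\pi^T=\Sigma$.

Let $\mathcal P$ be the convex set of smooth, compactly supported probability densities on $\mathbb R$ with mean zero and variance one. For any compact set, some member of $\mathcal P$ is positive on it, as one sees by mixing a wide and a narrow symmetric bump.

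If $u\sim P=P_1\otimes\cdots\otimes P_q$ with all $P_j\in\mathcal P$, then $A_\pi u$ is a centered LiNGAM vector with covariance $\Sigma$. Therefore
$$Q_P=\int K_{A_\pi u}\,dP(u)$$
is a LiNGAM law with the DAG of $B_\pi$.

**Step 1: for fixed $\pi$, the coefficients of $Q_P$ do not depend on $P$.**

It suffices to change one $P_j$ at a time. Let $Q_0,Q_1$ be the two resulting laws. By convexity of $\mathcal P$, the law $Q_{1/2}=(Q_0+Q_1)/2$ is also of the form $Q_P$.

Fix $i$ and let $w$ be the vector of predecessors of $s_i$. Under $Q_t$, for $t\in\{0,\frac12,1\}$, the conditional mean of $s_i$ given $w$ is an affine function $\ell_t(w)$. The conditional variance is a constant $d_t$.

Let $\mu$ be the law of $w$ under $Q_{1/2}$, and let $\alpha(w)$ be the conditional probability of the component $Q_1$. Put $D=\ell_1-\ell_0$ and $\ell=\ell_{1/2}-\ell_0$. The mean and variance formulas for a mixture give, $\mu$-almost everywhere,
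$$\ell=\alpha D,\qquad d_{1/2}-d_0=\alpha(d_1-d_0)+\alpha(1-\alpha)D^2 .$$
Multiplying the second equation by $D$ yields
$$(d_{1/2}-d_0)D=(d_1-d_0)\ell+\ell(D-\ell)D. \tag{3}$$
The measure $\mu$ is an invertible linear image of a product of atomless laws. It thus gives zero mass to the zero set of any nonzero polynomial, and (3) is a polynomial identity.

Suppose $D$ is nonconstant. By (3), $\ell(D-\ell)D$ has degree at most one. If $\ell$ and $D-\ell$ were both nonzero polynomials, both would be constant, and so would $D$. Hence $\ell=0$ or $\ell=D$. Then $\alpha=0$ almost everywhere or $\alpha=1$ almost everywhere, contradicting $\int\alpha\,d\mu=\frac12$. So $D$ is constant and the slopes agree.

We obtain a matrix $R_\pi$, unit triangular in the order $\pi$ and with the support of $I-B_\pi$, such that $r=R_\pi s$ has independent entries under every $Q_P$.

**Step 2: the law $K_v$ factorizes.**

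For bounded measurable $h_1,\dots,h_q$, define the bounded continuous functions
$$F(u)=\int\prod_ih_i(r_i)\,dK_{A_\pi u},\qquad F_i(u)=\int h_i(r_i)\,dK_{A_\pi u}.$$
Step 1 gives
$$\int F\,dP=\prod_i\int F_i\,dP \tag{4}$$
whenever all $P_j\in\mathcal P$. We extend (4) to all product probability measures.

Along a line in any one $P_j$, both sides are polynomials. So (4) extends, one coordinate at a time, to all lines through two members of $\mathcal P$. These lines contain every signed $g\in C_c^\infty$ whose moments of orders $0,1,2$ are $1,0,1$. Indeed, choose $g_0\in\mathcal P$ positive on the support of $g$. Then $g_0+t(g-g_0)\in\mathcal P$ for small $t>0$.

Next choose $\chi_1,\chi_2\in C_c^\infty$ with $\int t^l\chi_j(t)\,dt=\mathbf 1_{\{l=j\}}$ for $l=0,1,2$. The functions $N^{-j-1}\chi_j(t/N)$ have these same three moments and tend to zero in $L^1$ as $N\to\infty$. Adding multiples of them corrects the moments of any smooth compactly supported probability density at arbitrarily small $L^1$ cost. Thus (4) holds for all such densities. By weak approximation it holds for all product probability measures.

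We draw three conclusions.

(i) *Under every $K_v$, the entries of $r$ are independent.* Take point masses in (4).

(ii) *Under every $K_v$, each $r_i$ is atomless.* For any $a$ we have $Q_P(r_i=a)=0$. By continuity, $K_{A_\pi u}(r_i=a)=0$ throughout the support of $P$. Every $u$ lies in such a support.

(iii) *There are disjoint sets $J_1,\dots,J_q$, depending on $\pi$, such that the law of $r_i$ under $K_{A_\pi u}$ depends only on $u_{J_i}$.*

To prove (iii), suppose that coordinate $j$ affects the laws of both $r_i$ and $r_l$, where $i\ne l$. Choose $h_i,h_l$ that witness this, and set the other test functions to one. Let $\tilde P$ be $P$ with $P_j$ replaced by $\tilde P_j$, and put $\Delta_i=\int F_i\,d(\tilde P-P)$.

The left side of (4) is affine along the segment from $P$ to $\tilde P$, so $\Delta_i\Delta_l=0$ for every tuple $(P_1,\dots,P_q,\tilde P_j)$. But $\Delta_i\ne0$ at one tuple and $\Delta_l\ne0$ at another. On the segment joining these tuples, both are nonzero polynomials, so their product cannot vanish identically. This proves (iii).

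**Step 3: every $K_v$ is Gaussian.**

Fix $i$. By connectedness there is $j\ne i$ with $\Sigma_{ij}\ne0$. Apply (i) to orders beginning with $(i,j)$ and with $(j,i)$. There are $b,b'\ne0$ such that, under $K_v$,
$$s_i\perp w:=s_j-bs_i,\qquad bs_i+w\ \perp\ (1-bb')s_i-b'w .$$
By Darmois–Skitovich, $w$ is Gaussian, and it is nondegenerate by (ii).

If $bb'=1$, then $bs_i+w$ is independent of $w$. Evaluating their joint characteristic function at $(t,-t)$ gives $|Ee^{itw}|^2=1$ for small $t$, a contradiction. So $bb'\ne1$, and Darmois–Skitovich shows that $s_i$ is Gaussian.

In any order, $s_i$ is the sum of $r_i$ and an independent variable. Cramér's theorem makes each $r_i$ Gaussian. Hence
$$K_v=N(m(v),C(v)),$$
where $m$ is continuous, $C(v)$ is positive definite, and $R_\pi C(v)R_\pi^T$ is diagonal for all $\pi$.

**Step 4: the covariance is constant.**

Put $C_0=C(0)$. We claim:

> (∗) If $C$ is symmetric and $R_\pi CR_\pi^T$ is diagonal for all $\pi$, then $C$ is a multiple of $C_0$.

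An order beginning with $(i,j)$ gives $C_{ij}=b^{(ij)}C_{ii}$, where the coefficient does not depend on $C$ and is nonzero when $\Sigma_{ij}\ne0$. For such pairs, $b^{(ij)}C_{ii}=b^{(ji)}C_{jj}$. By connectedness, $C_{11}$ determines the diagonal and hence all of $C$. The solution space therefore has dimension one, proving (∗).

Thus $C(v)=\beta(v)C_0$. Applying (iii) to the variances of $r_1$ and $r_2$ shows that $\beta(A_\pi u)$ depends only on $u_{J_1}$, and also only on $u_{J_2}$. These sets are disjoint, so $C(v)=C_0$.

**Step 5: the mean is affine.**

The function $m$ is nonconstant, since otherwise $s$ would be Gaussian. Let $m_\delta$ be its convolution with a smooth mollifier supported in a ball of radius $\delta$. Then $m_\delta\to m$ pointwise, so $m_\delta$ is nonconstant for small $\delta$.

Convolution preserves invariance under translations. Therefore $(R_\pi m_\delta(A_\pi u))_i$ still depends only on $u_{J_i}$, for every $\pi$.

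Let $M(v)$ be the Jacobian of $m_\delta$. The rows of $R_\pi MA_\pi$ have disjoint supports, so $R_\pi M\Sigma M^TR_\pi^T$ is diagonal for every $\pi$. By (∗),
$$M(v)\Sigma M(v)^T=a(v)C_0. \tag{5}$$
The $i$th diagonal entry of $R_\pi M\Sigma M^TR_\pi^T$ is the squared gradient norm of a function of $u_{J_i}$. As in Step 4, $a$ is constant. It is positive because $m_\delta$ is nonconstant.

Every $J_i$ is consequently nonempty. Being $q$ disjoint subsets of a $q$-element set, they are singletons. Each $(R_\pi m_\delta(A_\pi u))_i$ is then a smooth function of one variable whose derivative has constant absolute value, so it is affine.

Letting $\delta\to0$ gives $m(v)=m_0+Lv$. Then $M=L$, and (5) reads $L\Sigma L^T=aC_0$. So $L$ is invertible and (1) holds with $c=1/a$. ∎

#### B.2 Proof of Corollary 1

(a) The family $K_v$ determines $L$ and $c\Sigma$. Since $\Sigma$ has unit diagonal, it determines $\Sigma$.

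(b) This score has conditional mean $v$ and diagonal conditional covariance. That covariance is not a positive multiple of a connected $\Sigma$.

(c) By data processing and the Lipschitz assumption,
$$\mathrm{KL}(K_v\|K_0)\le \mathrm{KL}(Gv+e\,\|\,e)=O(|v|).$$
By (1), the left side equals $v^T\Sigma^{-1}v/(2c)$. This is a contradiction for large $|v|$. ∎

#### B.3 Proof of Theorem 2

Choose a $(p-q)\times p$ matrix $N$ with $NG=0$ and $N\Psi N^T=I$, and put $z=Nx=Ne$. The covariance of $y-f$ with $z$ is $VG^TN^T=0$. Thus, given $f=v$, the vectors $y\sim N(v,V)$ and $z\sim N(0,I)$ are independent. The same computation applies to the contrasts in Section 4.1. The map $x\mapsto(y,z)$ is invertible, with
$$x=Gy+\Psi N^Tz. \tag{6}$$

(a) Write an exact score as $L^{-1}(s-m_0)=\tilde T(y,z,U)$, and set
$$H_t(y)=E_{z,U}\exp\big(it\cdot\tilde T(y,z,U)\big).$$
By Theorem 1, the convolution of $H_t$ with the $N(0,V)$ density is $\exp(it\cdot v-\frac c2t^T\Sigma t)$. Completeness gives
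$$H_t(y)=\exp\big(it\cdot y-\tfrac12t^T(c\Sigma-V)t\big) \tag{7}$$
for almost every $y$. Using rational $t$ and then continuity in $t$, we can fix one $y$ for which (7) holds for all $t$. Since $|H_t|\le1$, the matrix $c\Sigma-V$ is positive semidefinite. Hence $c\ge\lambda$.

(b) For a deterministic score, (7) says that $z\mapsto\tilde T(y,z)$ maps the standard normal law on $\mathbb R^{p-q}$ to $N(y,c\Sigma-V)$. This covariance has rank $q-\nu$ if $c=\lambda$, and rank $q$ if $c>\lambda$.

A locally Lipschitz image of $\mathbb R^{p-q}$ has Hausdorff dimension at most $p-q$. A Gaussian law of rank $d$ gives zero mass to sets of dimension less than $d$. Therefore $p-q\ge q-\nu$.

Conversely, if $p-q\ge q-\nu$, write $\lambda\Sigma-V=\Gamma\Gamma^T$ with $\Gamma$ of size $q\times(p-q)$. Then $s=y+\Gamma z$ satisfies (1) with $L=I$ and $c=\lambda$.

(c) The discriminant of the characteristic polynomial of $V^{-1}\Sigma=G^T\Psi^{-1}G\Sigma$ is a polynomial in the free loadings. It suffices to show that it is not identically zero.

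Replacing a full-rank $G$ by $GD$, with $D$ positive diagonal, preserves the zero pattern. The eigenvalues of $\Sigma^{-1}V$ become the squared singular values of $\Sigma^{-1/2}D^{-1}V^{1/2}$. These lie within fixed factors of the ordered entries of $D^{-2}$. They are therefore distinct when the entries of $D$ have sufficiently large ratios. ∎

#### B.4 Proof of Proposition 1

Let $B'$ be the LiNGAM matrix of $Wx$. Write $(I-B')Wx=M\varepsilon+\xi$, with $\xi$ Gaussian and independent of $\varepsilon$. Express $\xi$ through independent normal variables. Darmois–Skitovich then shows that no $\varepsilon_j$ occurs in two entries. Every entry is non-Gaussian, so it contains some $\varepsilon_j$. Thus $M$ is a scaled permutation matrix.

For $W'=M^{-1}(I-B')W$, the vector $W'x=\varepsilon+W'e$ has independent entries. Hence $D=W'\Psi W'^T$ is diagonal, and $W'G=I-B$. By (6), $W'x=(I-B)y+\Gamma z$ for a matrix $\Gamma$ with $p-q$ columns. Comparing error covariances gives
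$$\Gamma\Gamma^T=D-(I-B)V(I-B)^T .$$
Here $V$ is diagonal, so the right side is tridiagonal with subdiagonal entries $B_{i+1,i}V_{ii}\ne0$. Deleting its first row and last column leaves an invertible triangular matrix. So $p-q\ge\operatorname{rank}\Gamma\ge q-1$. ∎

#### B.5 Proof of Theorem 3

By Theorem 1, $s=Bs+\varepsilon'$ is a centered LiNGAM vector, and each $\varepsilon_i'$ has a positive density.

We recall why the DirectLiNGAM step is correct in the population. If $s_j$ is a source, it is independent of the residuals, and these follow the LiNGAM with vertex $j$ deleted. Conversely, suppose $s_j$ is independent of the residuals. They are $q-1$ linearly independent forms in $\varepsilon'$. By Darmois–Skitovich, none contains an influence that occurs in $s_j$. So $s_j$ contains only its own influence, and $j$ is a source.

The matrix defining (2) is continuous in $(G,\Psi,\Sigma)$. Almost surely, the empirical law of $x$ converges weakly and its second moments converge. Along each of the finitely many selection sequences, the regression coefficients and empirical characteristic functions therefore converge. So do the values of $\mathcal D$, by dominated convergence. Eventually every step selects a source, and the final regressions converge to $B$.

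For the second statement, an acyclic $B'$ close to $B$ contains every edge of $B$. Its $i$th row therefore involves only nondescendants of $i$. So
$$s_i-(B's)_i=\varepsilon_i'+((B-B')s)_i ,$$
where the last term is centered and independent of $\varepsilon_i'$. The function $a\mapsto E|\varepsilon'_i+a|$ is strictly convex. By Jensen's inequality, the $i$th loss strictly increases whenever the $i$th rows differ. ∎

#### B.6 Proof of Theorem 4

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $J$ denote Fisher information for location. We use these standard facts.

- A test with both errors at most $1/4$ needs $n\ge1/(4H^2)$.
- If the means of a statistic differ by $d$ and its variances are at most $b$, then $O(1+b/d^2)$ observations suffice.
- $H^2$ is jointly convex and does not increase under data processing.
- $H^2(g,g(\cdot-a))\le a^2J(g)/4$, and convolution does not increase $J$.

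The unit-variance Laplace law has $J=2$ and fourth cumulant $3$.

**Lemma 1.** *Let $u$ be unit-variance Laplace and let $Z$ be an independent standard normal variable. For $c\ge0$, the variable $\eta=(u+\sqrt cZ)/\sqrt{1+c}$ satisfies $J(\eta)-1\le968(1+c)^{-4}$.*

*Proof.* Put $\delta=1/(1+c)$. If $c\le1$, then $J(\eta)\le2(1+c)\le4$, which suffices. So let $c\ge1$.

The Laplace law is a normal mixture with variance $w\sim\mathrm{Exp}(1)$. Thus $\eta$ has density $g=E\phi_\omega$, where $\phi_\omega$ is the $N(0,\omega)$ density and $\omega=1+\delta(w-1)\ge\frac12$. With $a=1/\omega-1$,
$$J(\eta)-1=\int\Big(\frac{g'}g+t\Big)^2g\,dt=\int\frac{t^2(E[a\phi_\omega])^2}{g}\,dt .$$
For an independent copy $(\tilde\omega,\tilde a)$,
$$E[a\phi_\omega]=(Ea)g+\tfrac12E[(a-\tilde a)(\phi_\omega-\phi_{\tilde\omega})].$$
By Cauchy–Schwarz and $E(\sqrt{\phi_\omega}+\sqrt{\phi_{\tilde\omega}})^2\le4g$, the square of the last term is at most $g\,E[(a-\tilde a)^2(\sqrt{\phi_\omega}-\sqrt{\phi_{\tilde\omega}})^2]$.

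With $R=2\sqrt{\omega\tilde\omega}/(\omega+\tilde\omega)$, Gaussian integration gives
$$\int t^2(\sqrt{\phi_\omega}-\sqrt{\phi_{\tilde\omega}})^2dt=(\omega+\tilde\omega)(1-R^{5/2})\le\tfrac54(\omega+\tilde\omega)(1-R^2)\le\tfrac54(\omega-\tilde\omega)^2 .$$
Also $|a-\tilde a|\le4|\omega-\tilde\omega|$, $\;Ea=E[(\omega-1)^2/\omega]\le2\delta^2$, and $E(\omega-\tilde\omega)^4=24\delta^4$. Therefore
$$J(\eta)-1\le2(Ea)^2+40\,E(\omega-\tilde\omega)^4\le968\,\delta^4.\qquad∎$$

Write $\rho=\cos\theta$ and $h=\sin\theta=\kappa^{-1/2}$, so that $\theta\le\pi/6$. Here $V=\tau I$ and
$$\lambda=\tau/(1-\rho)\in[\tau\kappa,2\tau\kappa].$$
Let $u_1,u_2$ be independent unit-variance Laplace variables. By their symmetry, the hypotheses can be written as
$$\mathsf H_1:\ f=(u_1,\ \rho u_1+hu_2),\qquad \mathsf H_2:\ f=(\rho u_1-hu_2,\ u_1).$$
Let $A=\begin{pmatrix}1&0\\\rho&h\end{pmatrix}$. Then $A^{-1}f$ equals $u$ under $\mathsf H_1$, and equals $u$ rotated by $\theta$ under $\mathsf H_2$.

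**Lower bound for exact scores.** By Theorems 1 and 2(a), an exact score is an invertible affine function of
$$\zeta=(1+c)^{-1/2}A^{-1}L^{-1}(s-m_0),\qquad c\ge\lambda .$$
Under $\mathsf H_1$, the entries of $\zeta$ are independent copies $\eta_1,\eta_2$ of the variable in Lemma 1. Under $\mathsf H_2$, this law is rotated by $\theta$.

Put $\psi=-g'/g$, so that $E\eta\psi(\eta)=1$. Along the rotation, the square root of the joint density moves in $L^2$ with constant squared speed
$$\tfrac14E\big(\eta_2\psi(\eta_1)-\eta_1\psi(\eta_2)\big)^2=\tfrac12(J(\eta)-1).$$
Hence
$$H^2\le\tfrac12\theta^2(J(\eta)-1)\lesssim\kappa^{-1}(1+c)^{-4}, \tag{8}$$
and $n_{\rm score}\gtrsim\kappa(1+\tau\kappa)^4$.

**Upper bound for exact scores.** Use (2), so that $c=\lambda$. The statistic $\zeta_1^3\zeta_2$ has mean zero under $\mathsf H_1$. Under $\mathsf H_2$, its mean is the fourth cumulant
$$3(1+\lambda)^{-2}\rho h(\rho^2-h^2)\ge h(1+\lambda)^{-2}.$$
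Its variance is bounded by an absolute constant under both hypotheses. So $n_{\rm score}\lesssim\kappa(1+\tau\kappa)^4$.

**Upper bound for raw data.** Use $y_1^3(y_2-\rho y_1)$. The covariance of $y$ is the same under both hypotheses. The two means therefore differ by the difference of fourth cumulants, which is
$$3\rho h^2(\rho^2-h^2)\ge h^2 .$$
Under either hypothesis, the second moment is at most $\|y_1^3\|_4^2\,\|y_2-\rho y_1\|_4^2\lesssim h^2+\tau$. So
$$n_{\rm raw}\lesssim(h^2+\tau)/h^4=\kappa(1+\tau\kappa).$$

**Lower bound for raw data.** The computation in (8) with $c=0$ applies to $f$ itself. Data processing gives $n_{\rm raw}\gtrsim\kappa$. It remains to prove $n_{\rm raw}\gtrsim\tau\kappa^2$.

By (6), $y$ is sufficient. Put $S=(y_1+y_2)/2$ and $D=(y_2-y_1)/2$. Under $\mathsf H_1$,
$$S=\tfrac{1+\rho}2u_1+\tfrac h2u_2+\xi_1,\qquad D=-\tfrac{1-\rho}2u_1+\tfrac h2u_2+\xi_2,$$
where $\xi_1,\xi_2$ are independent $N(0,\tau/2)$ variables. Under $\mathsf H_2$, the law is that of $(S,-D)$.

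Let $D^\circ=\frac h2u_2+\xi_2$. Conditioning on $(u,\xi_1)$ and using the shift bound, the squared Hellinger distance between the laws of $(S,D)$ and $(S,D^\circ)$ is at most
$$(1-\rho)^2/(8\tau)\le h^4/(8\tau).$$

Next compare $(S,D^\circ)$ with $(S,-D^\circ)$, conditionally on $|hu_2/2|=a$. Let $g_\pm$ be the density of $\frac{1+\rho}2u_1+\xi_1\pm a$, and let $\phi_\pm$ be that of $\xi_2\pm a$. The two conditional densities are
$$P=\tfrac12(g_+\otimes\phi_++g_-\otimes\phi_-),\qquad Q=\tfrac12(g_+\otimes\phi_-+g_-\otimes\phi_+).$$
Their sum and difference both factorize:
$$P\pm Q=\tfrac12(g_+\pm g_-)\otimes(\phi_+\pm\phi_-).$$
The quantity $\Delta(P,Q)=\int(P-Q)^2/(P+Q)$ satisfies $H^2\le\Delta\le2H^2$. Since $J(g_\pm)\le8$ and $J(\phi_\pm)=2/\tau$,
$$H^2(P,Q)\le\tfrac12\Delta(g_+,g_-)\,\Delta(\phi_+,\phi_-)\le2\,(8a^2)(2a^2/\tau).$$
Averaging over $a$, with $Ea^4=6h^4/16$, gives the bound $12h^4/\tau$.

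The triangle inequality along $(S,D)$, $(S,D^\circ)$, $(S,-D^\circ)$, $(S,-D)$ now shows that the two hypotheses satisfy $H^2\lesssim h^4/\tau$. Hence $n_{\rm raw}\gtrsim\tau\kappa^2$. ∎
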